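# Linearly growing forces suffice for exponential integral control of fully actuated mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fully actuated mechanical systems on $\mathbb R^n$ with a known smooth model and an inertia matrix bounded from below. Suppose that some locally Lipschitz controller regulates such a system globally and exponentially in the energy norm. We prove that a smooth, time-invariant, dynamic integral controller then does so with a force that, apart from gravity and friction compensation, grows only linearly with the error. Thus the quadratic gyroscopic forces need be neither cancelled nor dominated. The hypothesis holds for every bounded inertia matrix, with constants that do not depend on its derivatives. The controller rejects constant matched disturbances and attains any prescribed rate. For bounded inertia, its step response can have arbitrarily small overshoot. The main tool is a motion planning theorem, valid on every complete Riemannian manifold, that bounds acceleration by length in smooth families of paths.

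**Keywords:** exponential stability, gyroscopic forces, integral control, motion planning, tuning

## I. Introduction

Energy-based control seeks to work with the natural dynamics of a plant [2]. For mechanical systems, the obvious forces to leave alone are the gyroscopic ones, that is, the Coriolis and centrifugal forces. They preserve the energy, and they are quadratic in the velocity, so opposing them is expensive. The PD regulator with gravity compensation [3] leaves them alone and is globally asymptotically stable. However, the standard exponential estimates for it, such as those in [4], have constants that depend on the size of the initial state. Integral action adds a further difficulty: some manipulators with bounded inertia cannot be globally regulated by any linear PID controller with scalar gains [5].

Computed torque gives uniform exponential estimates at the price of a quadratic force. Velocity-dependent terms of this kind also arise when integral action is added through a change of coordinates [6], [7]. Chan-Zheng, Muñoz-Arias and Scherpen [1] proposed to obtain global exponential stability by exploiting the gyroscopic forces, and gave tuning rules for the rate, the overshoot and the gain margin. Their result is conditional on a state-dependent matrix inequality. Moreover, their control law multiplies the position error by a matrix that contains a term linear in the momentum, so its force is in general still quadratic. This leaves the underlying question open: does global exponential regulation require forces as large as the gyroscopic ones?

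Geometry suggests that it does not, because motion along a geodesic of the inertia metric needs no force. Related ideas appear in geometric PD control [8], in exponential regulation along one-dimensional invariant manifolds [9], and in potentials adapted to the geodesic flow [10]. On compact manifolds, any first-order dynamics can be imposed by a force that contains its covariant derivative [11].

A switching controller could simply brake and then follow a minimizing geodesic to the target. A smooth controller cannot do this in general. Its trajectories depend continuously on the initial state, whereas minimizing geodesics jump across the cut locus [12]. The trajectories that fill the gap between two geodesics must also be fast and cheap, and to our knowledge no earlier work shows that this can be arranged.

We show that it can. The contributions are:

- (i) A planning theorem. On a complete Riemannian manifold, every smooth $k$-parameter family of paths can be replaced by a smooth family of rest-to-rest motions with the same endpoints, whose acceleration is at most a constant times the original length. The constant does not depend on the manifold.
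- (ii) A smooth dynamic integral controller with linearly growing force, and a necessary and sufficient condition for its existence. For a known model with inertia bounded from below, it exists whenever any locally Lipschitz controller achieves global exponential regulation.
- (iii) Tuning rules for the rate, the gain margin for matched disturbances and, for bounded inertia, the overshoot of the step response. The force has the optimal order in both the rate and the initial error.

Section II states the problem, and Section III proves the planning theorem. Section IV contains the controller and the main results. Section V treats time-varying disturbances and optimality, Section VI gives examples, and Section VII concludes.

**Notation:** The Euclidean norm is $|\cdot|$. For a velocity $v$ and a force $f$ at $q$, we write $|v|_q^2=v^\top M(q)v$ and $|f|_*^2=f^\top M^{-1}(q)f$. Lengths are Riemannian. The covariant derivative along a curve $q(t)$ is $\nabla_t y=\dot y+\Gamma_q(\dot q,y)$, where $\Gamma$ collects the Christoffel symbols. The segment from $0$ to $a$ is $[0,a]$. We fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$.

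**Caveat:** Smooth means $C^\infty$. Derivatives of norms and maxima are upper right Dini derivatives.

## II. Preliminaries and problem formulation

### A. The class of mechanical systems

Consider the port-Hamiltonian system

$$
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
=\begin{bmatrix}0&I_n\\-I_n&-D(q,p)\end{bmatrix}\nabla H+\begin{bmatrix}0\\G(q)u+d\end{bmatrix},
\qquad H=\tfrac12p^\top M^{-1}(q)p+V(q). \tag{1}
$$

Here $q,p,u\in\mathbb R^n$, the data $M,V,D,G$ are smooth and known, $G$ is invertible, and $d$ is an unknown matched disturbance. As in [1], joint angles range over $\mathbb R$.

We assume throughout that $M$ is uniformly positive definite, and we choose the unit of mass so that $M\succeq I_n$. The metric $M$ is then complete, $|v|\le|v|_q$, and $|f|_*\le|f|$. No bound on the derivatives of $M$ is assumed. After a translation, the desired configuration is $q=0$.

With $v=\dot q$, system (1) reads

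$$
\nabla_t v=M^{-1}F,\qquad F:=Gu+d-\nabla V-Dv. \tag{2}
$$

We call $F$ the *net force*. It satisfies $|F|_*=|\nabla_tv|_q$.

### B. Stability properties

The first definition puts no limit on the control effort.

**Definition 1 (Exponential regulability).** System (1) is *exponentially regulable* if there are a controller $\dot x_c=g_1(t,q,p,x_c)$, $u=g_2(t,q,p,x_c)$, continuous and locally Lipschitz in the states, a fixed initial value of $x_c$, and constants $k_1,k_2>0$ with the following property. For $d=0$, the solution that starts at rest at any $q_0$ exists for all $t\ge0$ and satisfies

$$
|q(t)|+|v(t)|_{q(t)}\le k_1\exp\{-k_2t\}\,|q_0|. \tag{3}
$$

The left side of (3) is comparable to the square root of the usual shaped energy $\frac12|q|^2+\frac12p^\top M^{-1}p$. The second definition involves only the metric.

**Definition 2 ($K$-contractibility).** Let $K\ge1$. The inertia matrix is *$K$-contractible* if there is a smooth map $c:\mathbb R^n\times[0,1]\to\mathbb R^n$ such that each $c(a,\cdot)$ is a path from $0$ to $a$ of length at most $K|a|$.

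If $M\preceq K^2I_n$, one can take $c(a,s)=sa$.

### C. Problem formulation

Determine for which systems (1) there is a smooth time-invariant controller that gives global exponential stability for every constant $d$, with a net force bounded linearly in the error. Relate that bound to the prescribed performance.

## III. Motion planning with force proportional to length

In this section, $Q$ is any complete Riemannian manifold and $X$ is a smooth $k$-manifold. A *family* is a smooth map $c:X\times[0,1]\to Q$, and $\ell_c(\xi)$ is the length of $c(\xi,\cdot)$. A family is *rest-to-rest* if it remains smooth when it is extended to be constant in $t$ for $t\le0$ and for $t\ge1$. The symbol $C_0$ denotes absolute constants.

**Theorem 1.** Let $\epsilon\in(0,1]$ and $\delta_0>0$. For every family $c$ there is a rest-to-rest family $P$ with the same endpoints such that, for all $\xi$ and $t$,

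$$
|\nabla_t\partial_tP(\xi,t)|_P\le A\,\ell_c(\xi),\qquad
\operatorname{dist}\big(P(\xi,t),c(\xi,[0,1])\big)\le\epsilon\,\ell_c(\xi)+\delta_0, \tag{4}
$$

where $A\le C_0\big((k+1)^4+(k+1)^2/\epsilon\big)$.

Next to each path we build a broken geodesic, which we call a *lane*. Nearby paths share a lane. Each motion uses at most $k+1$ lanes, and the transfers to and from them are much shorter instances of the same problem.

**Lemma 1 (Lanes).** Let $\eta\in(0,1)$ and $\ell_c(\xi_0)>0$. There are a neighborhood $W$ of $\xi_0$ and smooth maps $\gamma:[0,1]\to Q$, $\tau:[0,1]\to[0,1]$ and $\beta:W\times[0,1]^2\to Q$ such that, for all $\xi\in W$ and $s\in[0,1]$:

- a) $|\dot\gamma|_\gamma+|\nabla_t\dot\gamma|_\gamma\le C_0\ell_c(\xi)/\eta$;
- b) $\beta(\xi,s,\cdot)$ is a path from $c(\xi,s)$ to $\gamma(\tau(s))$ of length at most $\eta\ell_c(\xi)$.

*Proof.* Put $c_0=c(\xi_0,\cdot)$, $\ell=\ell_c(\xi_0)$, $\Lambda=\lceil4/\eta\rceil$ and $l=\ell/\Lambda$. Cut $c_0$ into $\Lambda$ arcs of length $l$. Let $\iota>0$ be a lower bound for the injectivity radius on the closed ball of radius $3\ell$ about $c_0(0)$. Choose an integer $m\ge2$ with $2l/\sqrt m<\iota$.

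Give a geodesic polygon with vertices $y_0,\dots,y_m$ the energy
$$\mathcal E=m\sum_i\operatorname{dist}(y_i,y_{i+1})^2 .$$
If $\mathcal E<4l^2$, its sides are shorter than $\iota$ and its length is less than $2l$.

Fix $y_0$ and $y_m$ at the ends of the $j$th arc. Then $\mathcal E$ is smooth on $\{\mathcal E<4l^2\}$, the set $\{\mathcal E\le l^2\}$ is compact, and the critical points are geodesics with equally spaced vertices [14, §16]. The polygon inscribed in the arc at equal arclength steps has $\mathcal E\le l^2$, and its negative gradient trajectory accumulates at a critical point. Hence this polygon can be deformed within $\{\mathcal E<4l^2\}$ into a geodesic $\gamma_j$ of length at most $l$.

Let $\gamma$ traverse $\gamma_1,\dots,\gamma_\Lambda$ in turn, each in time $1/\Lambda$ with the profile $\sigma$. Then $\gamma$ is smooth, with speed at most $C_0l\Lambda$ and acceleration at most $C_0l\Lambda^2$.

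Let $\mathcal P\subset[0,1]^2\times Q^{m-1}$ be the set of triples $(s,\tau,y)$ for which the polygon
$$c_0(s),\ y_1,\dots,y_{m-1},\ \gamma(\tau)$$
has sides shorter than $\iota$ and length less than $2l$. This set is relatively open. It contains a continuous path along which $s$ is nondecreasing and runs from $0$ to $1$. To construct the path, make three moves for each $j$:

1. Advance $s$ over the $j$th arc with $\tau$ fixed, using the polygon inscribed in the part already traversed.
2. Deform this polygon into $\gamma_j$, as above.
3. Advance $\tau$ over $\gamma_j$ with $s$ fixed, using the polygon inscribed in the remaining part of $\gamma_j$.

Since $\mathcal P$ is open, a small perturbation makes $s$ strictly increasing. The path is then a graph $s\mapsto(\tau(s),y(s))$, which we approximate by a smooth graph in $\mathcal P$.

For $\xi$ near $\xi_0$, replace the first vertex by $c(\xi,s)$, and let $\beta(\xi,s,\cdot)$ traverse each side with the profile $\sigma$. Choose $W$ so small that the strict bounds on the polygons persist and $\ell_c\ge\ell/2$ on $W$. Then a) holds, and b) follows from $2l\le4\ell_c(\xi)/\Lambda$. ∎

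*Proof of Theorem 1.* Put $J=3k+4$ and $\eta=\min\{J^{-2},\epsilon/2\}$. Fix a continuous function $\iota:Q\to(0,\delta_0]$ that is at most the injectivity radius.

*Step 1: one subdivision.* The open sets
$$U=\{\ell_c<\iota(c(\cdot,0))\},\qquad X'=\{\ell_c>\tfrac12\iota(c(\cdot,0))\}$$
cover $X$. Every open cover of a $k$-manifold has an open refinement that consists of $k+1$ collections of pairwise disjoint sets [15]. Apply this to the cover of $X'$ given by Lemma 1. We obtain open sets $W_1,\dots,W_{k+1}$ with union $X'$. On each of them, data $\gamma,\tau,\beta$ as in the lemma are defined, with $\gamma$ and $\tau$ locally independent of $\xi$.

Take a smooth partition of unity $\psi_0,\dots,\psi_{k+1}$ subordinate to $U,W_1,\dots,W_{k+1}$, and put $s_j=\psi_0+\dots+\psi_j$. For $j\ge1$, take a smooth $\zeta_j:X\to[0,1]$ that is supported in $W_j$ and equals $1$ near $\operatorname{supp}\psi_j$.

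We join $c(\xi,0)$ to $c(\xi,1)$ by a chain of $J$ families. The first is the minimizing geodesic from $c(\xi,0)$ to $c(\xi,s_0)$, with the profile $\sigma$. It is smooth on $U$ and is a constant path off $\operatorname{supp}\psi_0$. For each $j\ge1$, it is followed by three families, built from the data on $W_j$:

$$
\begin{aligned}
b_j^-(\xi,t)&=\beta(\xi,s_{j-1},\zeta_jt),\\
g_j(\xi,t)&=\begin{cases}\gamma\big((1-\sigma(t))\tau(s_{j-1})+\sigma(t)\tau(s_j)\big)&\text{on the interior of }\{\zeta_j=1\},\\ \beta(\xi,s_j,\zeta_j)&\text{off }\operatorname{supp}\psi_j,\end{cases}\\
b_j^+(\xi,t)&=\beta(\xi,s_j,\zeta_j(1-t)).
\end{aligned}
$$

The two definitions of $g_j$ agree on their overlap, because $s_{j-1}=s_j$ there. Off $\operatorname{supp}\zeta_j$, all three families equal the constant path $c(\xi,s_j)$. They therefore extend smoothly to $X$, and together they lead from $c(\xi,s_{j-1})$ to $c(\xi,s_j)$.

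The first family and the $g_j$ are rest-to-rest, with acceleration at most $C_0\ell_c/\eta$. We call them *finished*. The *transfers* $b_j^\pm$ have length at most $\eta\ell_c$ and are constant paths off $X'$.

*Step 2: recursion.* Apply Step 1 to every transfer, then to the transfers so produced, and so on. A transfer of depth $i$ has length at most $\eta^i\ell_c$ and lies within $(\eta+\dots+\eta^i)\ell_c$ of the original path.

Over a compact subset of $X$, all transfers thus lie in one compact subset of $Q$, on which $\iota$ has a positive minimum. At some finite depth, the corresponding sets $X'$ miss the given subset of $X$, and all deeper transfers are constant paths over it.

For each family $b$ in this tree, define $P[b]$ by concatenating, in $J$ equal time slots, its finished pieces and the motions $P[b_j^\pm]$ of its transfers. Where $b$ is a constant path, let $P[b]$ be that constant. The two rules are consistent, because all pieces of a constant path are constant. The recursion is locally finite, so $P:=P[c]$ is a smooth rest-to-rest family with the required endpoints.

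*Step 3: estimates.* Put $A=C_0J^2/\eta$. Compressing time by the factor $J$ multiplies accelerations by $J^2$. By induction from the deepest level, the acceleration of $P[b]$ is at most
$$J^2\max\{C_0/\eta,\ A\eta\}\,\ell_b\le A\ell_b .$$

The first finished piece of $c$ stays within $\delta_0$ of $c$. The others stay within $\eta\ell_c$ of it, by Lemma 1 b) and the intermediate value theorem for $\tau$. The finished pieces of a transfer $b$ of depth $i\ge1$ stay within $\ell_b$ of $b$. Their distance to the original path is therefore at most $(\eta+\dots+\eta^i+\eta^i)\ell_c\le2\eta\ell_c$. This proves (4). ∎

**Remark 1.** Bounding the number of local rules by a covering dimension is standard in topological motion planning [13]. Here it makes the number of transfers independent of $\eta$, so that their shortness pays for the compression of time. □

## IV. An exponentially stable integral controller with linear growth

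Let $M$ be $K$-contractible, and fix $\epsilon\in(0,1]$ and $\delta_0>0$. Apply Theorem 1 to the family in Definition 2, with tolerances $\epsilon/K$ and $\delta_0/2$. This gives motions $P(a,t)$ with $P=0$ for $t\le0$ and $P=a$ for $t\ge1$. From now on, $C$ denotes constants that depend only on $(n,K,\epsilon)$.

We describe the controller at unit bandwidth. The controller with bandwidth $\Omega$ is obtained by applying the same formulas to the plant written in the time variable $\Omega t$. This divides velocities and momenta by $\Omega$, and forces by $\Omega^2$.

The integral action is a momentum observer, as in [16]:

$$
Gu=\nabla V+Dv-\hat d+f,\qquad \hat d=z+p,\qquad \dot z=\nabla_q\big(\tfrac12p^\top M^{-1}p\big)-f. \tag{5}
$$

With $w:=d-\hat d$, it yields

$$
\nabla_tv=M^{-1}(f+w),\qquad \dot{\hat d}=w. \tag{6}
$$

The other controller states are a stored configuration $a\in\mathbb R^n$ and two scalars $\theta,\varphi$. Put $x=(q,v,a)$ and
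$$\|x\|_\lambda^2=|q|^2+|a|^2+\lambda^{-2}|v|_q^2,\qquad \|x\|=\|x\|_1 .$$
A gain $L$ and a smooth radius $\rho(a)\in(0,\delta]$ with $\rho(0)=\delta$ will be chosen below. Define

$$
\begin{aligned}
&\alpha_0=\sigma(2-9\theta),\qquad \alpha_1=\sigma(9\theta-6),\qquad \alpha_2=\sigma(9\theta-7),\\
&\vartheta=2\sigma(3\varphi-1)-\theta-\theta^3,\qquad r=P(a,3\theta-1),\qquad \nu=\vartheta\,\partial_\theta r,\\
&e=q-r,\qquad E=|e|/\rho,\qquad \omega=\sigma(5-E)\big(\nu-(1-\alpha_1)e\big),\\
&S=v-\omega,\qquad \Sigma=|S|_q/\rho,\qquad \chi=1-\sigma(2-E/2)\,\sigma(2-\Sigma),\\
&N=\sqrt{\delta^2+\|x\|^2},\qquad h=1+\alpha_2N/\rho .
\end{aligned} \tag{7}
$$

The controller consists of (5) and

$$
\begin{aligned}
f&=-\frac{LN\,M(q)S}{\sqrt{\rho^2+|S|_q^2}},&\qquad \dot a&=-\alpha_0a+\alpha_1h\,(q-a),\\
\dot\theta&=\vartheta,&\dot\varphi&=2\chi-\varphi-\varphi^3 .
\end{aligned} \tag{8}
$$

It is smooth, because the cutoffs are constant near $E=0$ and near $\Sigma=0$. The force $f$ injects damping about the commanded velocity $\omega$, with a boundary layer as in [17]. The variable $\theta$ moves the reference $r$ along the plan, as in on-line time scaling [18].

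The design is organized around the tube
$$\mathcal T=\{E\le4,\ \Sigma\le2\}.$$
Outside $\mathcal T$, the signal $\chi=1$ rewinds the plan, after which $a$ moves to $q$ while the plant brakes. Rewinding is as cheap as advancing, so $\mathcal T$ is invariant whichever way $\theta$ moves. For this reason no switching logic is needed.

**Theorem 2.** Let $M\succeq I_n$ be $K$-contractible. There is a constant $C=C(n,K,\epsilon)$ such that, for every $\lambda>0$, the parameters $L,\rho,\Omega$ can be chosen so that the following statements hold.

- i) At every state,
$$|f|_*\le C\lambda^2\|x\|_\lambda . \tag{9}$$
- ii) For every constant $d$, the closed loop is globally exponentially stable at $x=0$, $z=d$, $\theta=\varphi=0$. More precisely, $R:=\|x\|_\lambda+\lambda^{-2}|w|+\delta(|\theta|+|\varphi|)$ satisfies, from every initial state,
$$R(t)+\lambda^{-2}|F(t)|_*\le C\exp\{-\lambda t\}R(0). \tag{10}$$
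- iii) Suppose also that $M\preceq K^2I_n$ and that the design uses $c(a,s)=sa$. Then every step response, meaning a solution with constant $d$ that starts at rest at $q_0$ with the controller at its equilibrium, satisfies
$$\min_{y\in[0,q_0]}|q(t)-y|\le\epsilon|q_0|+\delta_0\qquad\text{for all }t\ge0. \tag{11}$$

We work at unit bandwidth, and begin with some identities and two lemmas.

The reference velocity $\nu$ vanishes unless $\theta\in[1/3,2/3]$. In that interval $\dot a=0$. Also $\dot\theta$ and $\ddot\theta$ are bounded there by absolute constants, since $\sigma'(3\varphi-1)$ vanishes unless $\varphi\in[1/3,2/3]$. As $P$ starts at rest at $0$, (4) gives, along every solution,

$$
|r|+|\nu|_r+|\dot\nu+\Gamma_r(\nu,\nu)|_r\le C|a|. \tag{12}
$$

We have $r=0$ where $\alpha_0\ne0$, $r=a$ where $\alpha_1\ne0$, and $\alpha_1=1$ where $\alpha_2\ne0$. Hence $\dot r=\nu+\alpha_1he$ and $\alpha_1h=h-(1-\alpha_1)$. It follows that

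$$
\dot e=S-he\qquad\text{if }E\le4\text{ or }\alpha_1=1. \tag{13}
$$

**Lemma 2 (Choice of the radius).** There are a constant $B=B(n,K,\epsilon)\ge1$ and a smooth positive function $\rho_0$, radial and nonincreasing in $|a|$, with $\rho_0(0)=1$, such that the following hold for $\rho=\delta\rho_0$ and all sufficiently small $\delta$.

- a) $|\nabla\rho|\le1/16$, and $M(q)\preceq4K^2I_n$ for $|q|\le4\delta$.
- b) $|e|+|S|_q\le C\|x\|$ everywhere.
- c) $|\nabla_t\omega|_q\le(B-1)\|x\|$ on $\mathcal T$, whatever $L$ and $w$ are.
- d) $|e|_q=O(\delta)$ uniformly on $\{E\le5\}$, with a constant that may depend on $M$.

*Proof.* Suppose that $\rho\le1$ and $E\le5$. By (12), $q$ and $r$ lie in the Euclidean ball of radius $C|a|+5$. On $\mathcal T$ we have $|\omega-\nu|\le4\rho$ and $|v-\nu|\le6\rho$. Write
$$\Delta:=\Gamma_q(v,\omega)-\Gamma_r(\nu,\nu)=\Gamma_q(v,\omega-\nu)+\Gamma_q(v-\nu,\nu)+(\Gamma_q-\Gamma_r)(\nu,\nu).$$
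By compactness of the ball, there is a nondecreasing function $\kappa=\kappa(|a|)$, independent of $\rho$, such that
$$M(q)\preceq\kappa^2I_n,\qquad M(q)\preceq M(r)+\kappa\rho I_n,\qquad\text{and}\quad|\Delta|_q\le\kappa\rho\|x\|\ \text{ on }\mathcal T .$$
Choose $\rho_0$ with $\nabla\rho_0$ and $\kappa\rho_0$ bounded. Then $\kappa\rho=O(\delta)$, which gives d). For small $\delta$ we also get $|\nabla\rho|\le1/16$, $|\cdot|_q\le2|\cdot|_r$, and $|\Delta|_q\le\|x\|$ on $\mathcal T$.

Letting $a\to0$ in Definition 2 shows that $M(0)\preceq K^2I_n$. So $M\preceq4K^2I_n$ near the origin, which completes a).

Next, we claim that for small $\delta$,

$$
|y|_q\le2K\|x\|\qquad\text{if }E\le5\text{ and }|y|\le\min\{\rho,\|x\|\}. \tag{14}
$$

There is $a_0>0$ such that, for small $\delta$, the conditions $|a|\le a_0$ and $E\le5$ imply $M(q)\preceq4K^2I_n$. This proves (14) for $|a|\le a_0$. For $|a|>a_0$, we have $|y|_q\le\kappa\rho\le a_0\le\|x\|$ once $\delta$ is small.

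By (12), the Euclidean norms of $e$ and $S$ are at most $C\|x\|$. So (14) gives $|e|_q\le C\|x\|$ for $E\le5$. Since $\omega=0$ for $E\ge5$, b) follows.

Finally, on $\mathcal T$,
$$\nabla_t\omega=\big(\dot\nu+\Gamma_r(\nu,\nu)\big)+\Delta-\tfrac{d}{dt}\big((1-\alpha_1)e\big).$$
Where $\alpha_1<1$ we have $h=1$, and $\dot\alpha_1$ is bounded. By (13), the last term has Euclidean norm at most $C(|e|+|S|)\le C\min\{\rho,\|x\|\}$. Now c) follows from (12) and (14). ∎

Fix such a $\rho$ and put $L=27KB$. Then

$$
|f|_*+\delta\chi\le C\|x\|,\qquad \dot\rho\ge-h|e|/16 . \tag{15}
$$

For $\|x\|\ge\delta$, the first inequality follows from $|f|_*\le LN$ and $\chi\le1$. For $\|x\|<\delta$, we have $\rho\ge\delta/2$ and $N\le2\delta$. Hence $|f|_*\le4L|S|_q$, and $\chi\neq0$ forces $|e|+|S|_q\ge\delta/2$, so Lemma 2 b) applies. The second inequality holds because the term $-\alpha_0a$ cannot decrease $\rho$.

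**Lemma 3 (Robust decay).** Regard $w$ as an arbitrary continuous input to $\nabla_tv=M^{-1}(f+w)$ and (8). Then all solutions exist for $t\ge0$. Moreover, there is $\mu=\mu(n,K,\epsilon)\in(0,1/2]$ such that, if $|w|_*\le\|x\|$ on $[t_0,t_1]$, then
$$\|x(t_1)\|\le C\exp\{-\mu(t_1-t_0)\}\|x(t_0)\|.$$

*Proof.* *Step 1: growth.* If $|a|\ge|q|$, then $a^\top\dot a\le0$. Hence $Y=\max\{|q|,|a|\}+|v|_q$ satisfies $\dot Y\le CY+|w|_*$, by (15). The states $\theta$ and $\varphi$ stay bounded, so solutions exist for all $t\ge0$. For the rest of the proof assume $|w|_*\le\|x\|$. Then

$$
\|x(t)\|\le C\exp\{C(t-s)\}\|x(s)\|\qquad(t\ge s). \tag{16}
$$

*Step 2: the phase.* Let $i\in\{0,1\}$ and $\dot y=2i-y-y^3$. The distance $b=|y-i|$ obeys $\dot b\le-b-b^3/4$. Thus $b^{-2}\ge(\exp\{2t\}-1)/4$, and $b\le1/10$ for $t\ge3$, from any initial value.

Apply this first to $\varphi$ and then to $\theta$. If $\chi\equiv i$ during the last six time units, then $|\theta-i|\le1/10$.

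*Step 3: the tube is invariant.* On $\mathcal T$, (13) and (15) give
$$\dot E\le\Sigma-hE+hE^2/16\le\Sigma-\tfrac34E .$$
By (6) and Lemma 2 c),

$$
\tfrac d{dt}|S|_q\le-\frac{LN\Sigma}{\sqrt{1+\Sigma^2}}+B\|x\|. \tag{17}
$$

Since $N\ge\rho$ and $h\le2N/\rho$, for $1\le\Sigma\le2$ we obtain
$$\dot\Sigma\le\frac N\rho\Big(-\frac L{\sqrt2}+B+1\Big)\le-1 .$$
So $\dot E<0$ at $E=4$ and $\dot\Sigma<0$ at $\Sigma=2$, and $\mathcal T$ is forward invariant.

One time unit after entry we have $\Sigma\le1$. Two units later we also have $E\le2$, and $\chi=0$ from then on. By Step 2, $|\theta|\le1/10$ from nine time units after entry onward.

*Step 4: the final approach.* From that time on, $r=0$, $\dot a=-a$, $\dot q=S-q$ and $|q|\le4\delta$. Lemma 2 a) gives $\|x\|\le3K(|q|+|a|+|S|_q)$. Therefore
$$Z=|q|+|a|+\frac{|S|_q}{6KB}$$
is equivalent to $\|x\|$, with constants $C$. The first term on the right of (17) is at most $-L|S|_q/\sqrt5$. Hence
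$$\dot Z\le-\tfrac12(|q|+|a|)+\Big(\tfrac32-\tfrac{27}{6\sqrt5}\Big)|S|_q\le-\tfrac12Z .$$

*Step 5: capture.* Let $x(0)\ne0$. Suppose that on an interval $[0,T_1]$ the solution stays outside $\mathcal T$ and $\|x\|>\|x(0)\|/2$. We show that $T_1\le C$.

On this interval $\chi=1$. For $t\ge6$, Step 2 gives $\alpha_1=\alpha_2=1$, $e=q-a$ and $S=v$. Put $g=|e|-4\rho$. Whenever $g\ge0$, (13) and (15) yield
$$\dot g\le N-\tfrac34h|e|\le-\tfrac12NE\le-\max\Big\{2\delta,\frac{g^2}{4\delta}\Big\}.$$
Here we used $E\ge4$, $\rho\le\delta$ and $N\ge\max\{\delta,|e|/2\}$. The integral of the reciprocal of this maximum over $g\in(0,\infty)$ is $2\sqrt2<3$. So $E\le4$ for $t\ge9$.

Since the solution is outside $\mathcal T$, it then has $\Sigma>2$, and
$$\tfrac d{dt}|v|_q\le-\tfrac{2}{\sqrt5}LN+N\le-\tfrac12\|x(0)\| .$$
By (16), $|v|_q\le C\|x(0)\|$ at $t=9$. Hence $T_1\le C$.

*Step 6: conclusion.* By Steps 3–5 and (16), there is $T=T(n,K,\epsilon)$ such that every interval $[s,s+T]\subset[t_0,t_1]$ contains a time at which $\|x\|\le\|x(s)\|/2$. Iterate this, and use (16) on the last incomplete interval. The lemma follows with $\mu=\min\{1/2,(\ln2)/T\}$. ∎

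*Proof of Theorem 2.* We prove the estimates at unit bandwidth, with rate $\mu$. The choice $\Omega=\lambda/\mu$ then gives the statements, because $\mu$ depends only on $(n,K,\epsilon)$.

Statement i) is contained in (15).

To prove ii), fix $t$. Apply Lemma 3 from the last time in $[0,t]$ at which $\|x\|\le|w|$, or from time $0$ if there is none. For every continuous $w$, this gives

$$
\|x(t)\|\le C\max\Big\{\exp\{-\mu t\}\|x(0)\|,\ \sup_{0\le s\le t}\exp\{-\mu(t-s)\}|w(s)|\Big\}. \tag{18}
$$

For constant $d$, (6) gives $\dot w=-w$, so $\|x\|+|w|$ decays at the rate $\mu$. By (8) and (15),
$$\tfrac d{dt}\,\delta|\varphi|\le-\delta|\varphi|+C\|x\|,\qquad \tfrac d{dt}|\theta|\le-|\theta|+6|\varphi| .$$
As $\mu\le1/2$, the bound on $R$ follows. The bound on $F=f+w$ follows from i).

To prove iii), note that $w\equiv0$. By Lemma 3, $|q(t)|\le\epsilon|q_0|$ after a time $T_\epsilon$ that is independent of $q_0$ and $\delta$. It thus suffices to consider $t\le T_\epsilon$. All the $O(\delta)$ terms below are uniform in $q_0$.

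Before the solution enters $\mathcal T$, we have $\chi=1$, so $\varphi$ and $\theta$ are nondecreasing from $0$. While $\theta\le2/3$ we have $a=0$, and afterwards $r=a$. In both cases $\nu=0$, so $|\omega|_q=O(\delta)$ by Lemma 2 d).

Since $v^\top f\le0$ whenever $|v|_q\ge|\omega|_q$, we get $|v|_q=O(\delta)$ and $q=q_0+O(\delta)$. By (8), $a$ lies in the convex hull of $0$ and the past values of $q$. So up to the entry time, both $q$ and $a$ are within $O(\delta)$ of $[0,q_0]$.

After entry, (13) gives $\int h|e|\,dt\le4\delta+2\delta T_\epsilon$. The term $-\alpha_0a$ does not increase the distance from $a$ to $[0,q_0]$. This distance therefore remains $O(\delta)$, and by convexity the same holds for every point of $[0,a]$.

Finally, $|q-r|\le4\delta$, and by (4) the point $r$ is within $\epsilon|a|+\delta_0/2$ of $[0,a]$. Hence (11) holds for small $\delta$. Decreasing $\delta$ does not change $C$. ∎

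We can now answer the problem of Section II-C.

**Theorem 3.** For system (1) with $M\succeq I_n$, the following statements are equivalent.

- i) The system is exponentially regulable, with no restriction on the force.
- ii) $M$ is $K$-contractible for some $K$.
- iii) For every $\lambda>0$, a smooth time-invariant dynamic integral controller achieves the linear force bound (9) and the global exponential estimate (10).

*Proof.* Theorem 2 shows that ii) implies iii). Starting the controller at its equilibrium shows that iii) implies i).

Assume i), and let $q(t;a)$ be the closed-loop motion from rest at $a$. Put
$$c(a,s)=q\big(-2k_2^{-1}\ln s;\,a\big)\quad(0<s\le1),\qquad c(a,0)=0 .$$
By (3), $|c|\le k_1s^2|a|$ and $|\partial_sc|\le2k_1s|a|/k_2$. Together with continuous dependence on initial data, this shows that $a\mapsto c(a,\cdot)$ is continuous into $C^1([0,1],\mathbb R^n)$. Each path joins $0$ to $a$ and has length at most $k_1|a|/k_2$.

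It remains to make $c$ smooth. For $a_i\ne0$, approximate $c(a_i,\cdot)$ in $C^1$ by a smooth path $c_i$ with the same endpoints, and use $c_i(s)+s(a-a_i)$ for $a$ near $a_i$. Average these paths with a fine partition of unity on $\mathbb R^n\setminus\{0\}$. The result is smooth and has the right endpoints. Its $C^1$ distance from $c(a,\cdot)$ can be made smaller than any prescribed positive continuous function of $a$. Choose that function below $|a|$, and small enough that the lengths are at most $2k_1|a|/k_2$.

On $|a|\le1$, use a cutoff to interpolate linearly with the family $sa$, so that the result equals $sa$ near $a=0$. These paths have $C^1$ norm $O(|a|)$ and lie in a compact set. Their lengths are therefore $O(|a|)$, which proves ii). ∎

**Remark 2.** The linear bound concerns the size of the force that the actuators deliver. The internal equations of the controller use the exact model and may grow faster than linearly. The radius $\rho$ depends on the derivatives of $M$ and may be very small. We claim no bound on the sensitivity of the feedback to measurement errors. □

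## V. Disturbance attenuation and tuning properties

As in [1] and [19], we describe robustness by a gain margin and an input-to-state estimate.

**Theorem 4.** Under the assumptions of Theorem 2, and with its controller, statements i) and ii) hold. Statement iii) holds for every controller.

- i) The loop from $w$ to $x$ has gain margin at least $\lambda^2$. That is, if $d$ is continuous and $|w|_*\le\lambda^2\|x\|_\lambda$ for all $t$, then $\|x(t)\|_\lambda\le C\exp\{-\lambda t\}\|x(0)\|_\lambda$.
- ii) If $d=d_0+d_1(t)$, with $d_0$ constant and $d_1$ continuous, then
$$\|x(t)\|_\lambda\le C\exp\{-\lambda t\}\Big(\|x(0)\|_\lambda+\frac{|d_0-\hat d(0)|}{\lambda^2}\Big)+\frac C{\lambda^2}\sup_{s\le t}|d_1(s)| .$$
- iii) Every motion of (1) that starts at rest at $q_0\neq0$ and satisfies $|q(t)|\le k_1\exp\{-\lambda t\}|q_0|$ has
$$\sup_t|F(t)|_*\ge\frac{\lambda^2|q_0|}{\ln^2(2k_1)} .$$

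*Proof.* To prove i), note that $\Omega\ge\lambda$ implies $\lambda^2\|x\|_\lambda\le\Omega^2\|x\|_\Omega$. So the hypothesis of Lemma 3 holds in the rescaled time.

To prove ii), work at unit bandwidth. From $\dot{\hat d}=d-\hat d$ we get
$$|w(t)|\le\exp\{-t\}|d_0-\hat d(0)|+2\sup_{s\le t}|d_1(s)|.$$
Insert this in (18) and rescale.

To prove iii), put $T=\ln(2k_1)/\lambda$. By time $T$, the motion has covered a length of at least $|q_0|/2$. By (2), that length is at most $\frac12T^2\sup|F|_*$. ∎

**Remark 3.** For a step response, (10) gives a peak net force of at most $C\lambda^2|q_0|$. By Theorem 4 iii), this has the optimal order in both $\lambda$ and $|q_0|$. The parameters can be tuned in sequence. First, $\epsilon$ sets the relative overshoot in (11) and fixes $C$. Next, $\lambda$ sets the rate, the gain margin and the disturbance gain $C/\lambda^2$. The absolute tolerance $\delta_0$ affects none of these. □

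## VI. Examples

**Serial manipulators.** If all joints are revolute, $M$ is periodic and hence bounded. All of Theorem 2 then applies, with $K^2$ equal to the ratio of the largest to the smallest eigenvalue of $M$ over all configurations.

With prismatic joints, $M$ may be unbounded. Split $a=(a_R,a_P)$ into its revolute and prismatic parts, and take
$$c(a,s)=\big(\sigma(2s)\,a_R,\ \sigma(2s-1)\,a_P\big).$$
During the first half, the prismatic joints are at their target values, so $M$ is bounded by periodicity. During the second half, every link only translates, so the relevant block of $M$ is bounded in terms of the link masses. Thus every serial manipulator with uniformly positive definite inertia satisfies the conditions of Theorem 3.

**A two-link arm.** Let $M_{11}=m_1+2m_2\cos q_2$, $M_{12}=m_3+m_2\cos q_2$ and $M_{22}=m_3$, with $m_2>0$. Take the target $(0,\pi/2)$, and start at rest at $(\varrho,\pi/2)$.

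Any motion along the line through these two points has $F_2=m_3\ddot q_1+m_2\dot q_1^2$. This includes the motion produced by computed torque with diagonal gains. If the motion obeys the decay bound in Theorem 4 iii), its peak speed is at least $\lambda\varrho/(2\ln(2k_1))$. At that peak,
$$F_2\ge\frac{m_2\lambda^2\varrho^2}{4\ln^2(2k_1)} .$$
The controller of Theorem 2 stays within $\epsilon\varrho+\delta_0$ of the segment and uses a net force of at most $C\lambda^2\varrho$. So some tolerance in (11) is necessary, and any fixed relative tolerance lowers the growth from quadratic to linear.

**A system that fails the condition.** For $n=1$ and $M=1+q^2$, every path from $0$ to $a$ has length at least $a^2/2$. By Theorem 3, this system is not exponentially regulable.

## VII. Conclusions and future work

For a known fully actuated system on $\mathbb R^n$ with inertia bounded from below, global exponential regulation never requires forces of quadratic size. It is possible exactly when the configuration space contracts along paths of linearly bounded length. In that case, a smooth dynamic integral controller achieves it at any rate, with a force of optimal order.

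The result is an existence theorem, and its constants are conservative. The controller has $n+2$ states in addition to the $n$ integrators, and we do not know whether they can always be removed. Unmatched disturbances are not covered. Holding $q=0$ against a constant disturbance $d_u$ in the equation for $\dot q$ already takes the force $-\frac12\nabla_q(d_u^\top Md_u)$, which is quadratic in $d_u$ in general. Whether such disturbances can be attenuated with a linear force bound remains open, as does the extension to underactuated systems.
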